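# On the limits of click-fraud deterrence under stream-count revenue sharing rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pro-rata pays artists using only their stream counts and the number of accounts. In the click-fraud game of Yu (2026), it makes honesty dominant if and only if $V\le 1/(1-d_{\min})$, where $V$ measures the fraud technology and $d$ is the profile of real streamshares. This paper optimizes over all anonymous, budget-balanced rules that use the same data and pay nothing for zero streams. With $n\ge3$ artists, one rule can make honesty dominant at every profile if and only if $V\le n/(n-1)$. If some artist has no real listeners, and fraud is required never to benefit a rival, the best threshold at a given profile is exactly $1+d_{\max}$, against $1$ under pro-rata. Above that threshold, if at least half of the artists have no real listeners, the least equilibrium loss to the others under such rules is exactly $(V-1-d_{\max})/2$. The loss under pro-rata tends to $V-1$ as artists without listeners are added. The last two optima are attained by rules calibrated to $V$ and to the unlabelled distribution of real streams.

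## 1 Introduction

A music streaming platform must decide how to turn streams into royalties. Pro-rata pools all subscription fees and pays the same amount for every stream. User-centric divides each fee separately among the artists played by that subscriber. The first rule needs one count per artist, whereas the second needs the listening record of every account.

Click-fraud is prominent in the debate between the two. Dimont (2018) lists it among the reasons to abandon pro-rata, while Alaei et al. (2022) and Lei (2023) support pro-rata on grounds of participation and quality. Bergantiños and Moreno-Ternero (2025a) and Ghosh et al. (2025) express resistance to fraud through axioms. Pro-rata violates these axioms. User-centric and the ScaledUserProp rule of Ghosh et al. satisfy them by using account-level records.

Yu (2026) limits the number of streams that a fake account can generate unnoticed, and studies the resulting game among artists. An index $V$ summarizes the strength of this technology. Under pro-rata, honesty is strictly dominant exactly when $V\le1/(1-d_{\min})$, where $d_{\min}$ is the smallest real streamshare. Otherwise the unique pure equilibrium has at most $V-1$ fake streams per real stream. It remains to ask how much of this performance is due to pro-rata and how much is forced by the data it uses.

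This paper answers that question for *count rules*: anonymous, budget-balanced rules that use only stream counts and the number of accounts, and pay nothing for zero streams. We call a count rule *competitive* if fraud never raises a rival's royalty, and we call an artist without real listeners an *entrant*. There are three main results, for $n\ge3$ artists.

1. A single count rule can make honesty dominant at all streamshare profiles if and only if $V\le n/(n-1)$. Thus $d_{\min}$ in Yu's threshold can be replaced by its largest possible value, $1/n$, and by nothing larger.
2. At a given profile with an entrant, a competitive rule can make honesty dominant if and only if $V\le1+d_{\max}$. Pro-rata requires $V\le1$.
3. If $V>1+d_{\max}$ and at least half of the artists are entrants, the least equilibrium loss to the other artists under a competitive rule is $(V-1-d_{\max})/2$. This is less than half the limiting loss under pro-rata. The lower bound covers mixed equilibria.

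The rules attaining the second and third results are calibrated to $V$ and to the unlabelled distribution of real streams. We show that the second result requires some calibration. We also give an uncalibrated rule that roughly halves Yu's bound on fake streams in every pure equilibrium when $V$ is large and at least three artists have real listeners.

The gains in the threshold are small on a large, unconcentrated platform. There the first two results strengthen the case for pro-rata, since they show that little more deterrence is available from its data. Rules that use account-level records are not subject to our impossibility results.

The model, and the reduction of pro-rata to a contest with head starts, are due to Yu (2026). Franke et al. (2018) design such contests to raise effort, whereas we choose the sharing function to suppress it. Perez-Richet and Skreta (2024) and Li and Qiu (2026) study allocation under costly falsification in other models. Two of our constructions adapt classical ideas. The bracket rule balances its budget through a common parameter, like the rationing rules of Young (1987). The tier rule divides each layer among those who reach it, as in Littlechild and Owen (1973) and Moulin and Shenker (1992). Our lower bounds build on a standard device for symmetric contests, in which one player copies another.

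Section 2 sets out the model. Sections 3 and 4 treat weak and strong fraud technology. Section 5 examines distributional effects, Section 6 discusses other designs, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model

We use the environment of Yu (2026). There are $n\ge3$ artists and $m$ real users, who generate $\overline\lambda>0$ streams on average. Every account pays a fee of $1$, of which $\beta\in(0,1)$ goes to artists. Artist $i$ has share $d_i<1$ of the real streams. We label artists so that $d_{\max}=d_1\ge\dots\ge d_n=d_{\min}$. Artist $i$ is an *entrant* if $d_i=0$.

Each artist buys $x_i\ge0$ fake accounts at unit cost $\delta>1$, and each of these accounts streams the buyer $\lambda_0$ times. Information among artists is complete. The platform observes the stream counts and the number of accounts,
$$s_i=m\overline\lambda d_i+\lambda_0x_i,\qquad A=m+\sum_i x_i .$$
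Write $S=\sum_i s_i$, and let $\mathbf 1_i$ be the $i$th unit vector.

**Definition 1.** A *count rule* is a measurable map that assigns royalties $R(s,A)\in\mathbb R^n_+$ to every $s\in\mathbb R^n_+\setminus\{0\}$ and $A>0$, such that:

- $\sum_iR_i=\beta A$;
- permuting the counts permutes the royalties;
- $R_i=0$ whenever $s_i=0$.

It is *competitive* if $R_j(s+\lambda_0x\mathbf 1_i,A+x)\le R_j(s,A)$ for all $j\ne i$ and $x>0$, whenever $\lambda_0A>S$.

Pro-rata, $R_i=\beta As_i/S$, is a competitive count rule. Following Yu, set
$$\xi=\frac{\delta-\beta}{\beta},\qquad V=\frac{\lambda_0-\overline\lambda}{\xi\overline\lambda},\qquad t_i=\frac{\lambda_0x_i}{m\overline\lambda},\qquad u_i=\frac{\lambda_0(R_i-\delta x_i)}{m\overline\lambda(\delta-\beta)} .$$
The ratio of fake to real streams is $T=\sum_it_i$. We call $q_i=d_i+t_i$ the *level* of artist $i$.

Honesty, $t_i=0$, is *dominant* if it is a best response to every strategy profile of the others. It is *strictly dominant* if it is always the only best response. Equilibrium means Nash equilibrium, and mixed strategies are independent with finite means.

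Fraud does not change the observable quantity $\lambda_0A-S$. This lets us extend Yu's contest representation to every count rule, and also reverse it.

**Lemma 1.**

*(a) Under any count rule,*
$$u_i=P_i(q)-t_i+\frac{d_i}{\xi},\qquad\sum_iP_i(q)=V. \tag{1}$$
*The prize function $P$ does not vary with $d$. It is anonymous, satisfies $P_i\ge-q_i/\xi$, and has $P_i=0$ when $q_i=0$. If the rule is competitive and $V>0$, then $P_j$ is nonincreasing in $q_i$ for $j\ne i$.*

*(b) Let $g$ be a measurable, anonymous map from $\mathbb R^n_+\setminus\{0\}$ to the unit simplex, with $g_i(z)=0$ when $z_i=0$. Use pro-rata if $\lambda_0A\le S$, and otherwise pay*
$$R_i=\frac{\beta}{\lambda_0}\Big[s_i+(\lambda_0A-S)\,g_i(z)\Big],\qquad z=\frac{\xi s}{\lambda_0A-S}. \tag{2}$$
*This is a count rule, and $P_i(q)=Vg_i(q/V)$ for $V>0$. It is competitive if $g_j$ is nonincreasing in $z_i$ for all $j\ne i$. For $V\le0$, it makes honesty strictly dominant.*

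Write $Z=\sum_iz_i$, so that pro-rata corresponds to $g_i=z_i/Z$. We use two results on pro-rata from Yu (2026, Theorem 1, Lemma 2 and its proof, and Proposition 1). First, honesty is strictly dominant for all artists if and only if
$$V\le\frac1{1-d_{\min}}. \tag{3}$$
Second, for $V>1$ there is a unique pure equilibrium. Its total level $Q=1+T^{pr}$ satisfies
$$Q\le V,\qquad q_i=\max\{d_i,\;Q-Q^2/V\}\quad\text{for all }i. \tag{4}$$

## 3 Case 1: Weak fraud technology

Under pro-rata the smallest artist is the first to cheat, because dilution costs that artist the least. This suggests paying a slightly lower rate on an artist's first streams and a slightly higher rate on the rest.

**Definition 2.** Fix $\nu\in(1,\frac n{n-1}]$, and let
$$\rho_L=\frac{\beta(1+\xi/\nu)}{\lambda_0},\qquad\rho_H=\frac{\beta(1+\xi\nu)}{\lambda_0}.$$
The *bracket rule* is pro-rata when $\beta A/S\notin[\rho_L,\rho_H]$. Otherwise it pays
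$$R_i=\max\{\rho_Ls_i,\ \rho_Hs_i-F\},$$
where $F\ge0$ is the smallest number that balances the budget.

The rule does not use $m$, $\overline\lambda$ or $d$.

**Lemma 2.** *The bracket rule is competitive and has the form (2) with $g$ continuous. For $Z\ge1/\nu$ and $\Delta>0$,*
$$g_i(z+\Delta\mathbf 1_i)-g_i(z)\le\max\Big\{\frac1\nu,\ \frac{n-1}{n}\,\nu\Big\}\Delta .$$

This yields the first main result.

**Theorem 1.** *Fix all parameters except $d$. The following are equivalent.*

*(a) Some count rule makes honesty dominant for all artists at every profile $d$.*

*(b) Some count rule makes $t=\mathbf 0$ an equilibrium at every profile $d$.*

*(c) $V\le\frac n{n-1}$, that is,*
$$\lambda_0\le\overline\lambda\Big(1+\frac{\xi}{1-1/n}\Big).$$

*The bracket rule makes honesty dominant whenever $V\le\nu$, and strictly dominant if also $\nu<\frac n{n-1}$. Strict dominance at every profile is attainable by a count rule if and only if $V<\frac n{n-1}$.*

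By (3), pro-rata reaches this threshold only when all artists are equally popular. The bracket rule reaches it at every profile. Its guarantee also extends to a richer set of manipulations.

**Proposition 1.** *Under the bracket rule with $V\le\nu$, suppose that the artists outside a coalition are honest. The coalition cannot raise its joint net gain by buying accounts that each generate at most $\lambda_0$ streams, however these streams are spread across artists.*

We next ask how much more is possible when the rule may be designed for one profile. The limit comes from an entrant's ability to imitate other artists. Let $U_e$ denote the expected equilibrium utility of artist $e$.

**Lemma 3.** *Let $V>0$ and let $e$ be an entrant. Every pure or mixed equilibrium of a competitive count rule satisfies*
$$V\le1+\mathbb E[T]+\mathbb E\big[\max_iq_i\big]+nU_e. \tag{5}$$

The following family of rules attains this bound.

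**Definition 3.** Given $V>0$ and $d$, let $k(h)=\#\{j:d_j>h\}$. Choose $\gamma\in(0,1]$ and $H\ge d_1$ with
$$\gamma(1-d_1+2H)=V. \tag{6}$$
At a level profile $q\ne0$, the *tier rule* assigns prizes $P(q)$ as follows.

- For each $h\in[0,d_2)$, a layer worth $\gamma(k(h)+1)\,dh$ is divided equally among the artists with $q_i>h$.
- A bonus $B=2\gamma(H-d_2)$ is divided equally among the artists with $q_i\ge H$.
- Any amount for which nobody qualifies is divided equally among the artists with $q_i>0$.

Royalties are given by (2) with $g(z)=P(Vz)/V$.

Since $\int_0^{d_2}k(h)\,dh=1-d_1+d_2$, condition (6) makes the prizes sum to $V$. The rule uses the sizes of the artists but not their identities. Each layer is funded for one more artist than honestly reaches it, so a newcomer to the layer recovers at most the cost of crossing it.

**Theorem 2.** *Fix a profile $d$ with at least one entrant. The following are equivalent.*

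*(a) Some competitive count rule makes honesty dominant for all artists at $d$.*

*(b) Some competitive count rule makes $t=\mathbf 0$ an equilibrium at $d$.*

*(c) $V\le1+d_{\max}$, that is,*
$$\lambda_0\le\overline\lambda\big[1+\xi(1+d_{\max})\big].$$

*If $V<1+d_{\max}$, honesty can be made strictly dominant.*

With entry, the best threshold is therefore governed by the largest artist, while the threshold of pro-rata is governed by the smallest.

## 4 Case 2: Strong fraud technology

When fraud cannot be deterred, the aim is to limit it. The bracket rule already sharpens the bound $T\le V-1$.

**Proposition 2.** *Let $1<\nu<\frac n{n-1}$ and $V>\nu$. At every profile the bracket rule has a pure equilibrium, and every pure equilibrium satisfies*
$$T\le\min\{T^{pr},\ V/\nu-1\}.$$

A much larger reduction is possible. Fraud harms the artists with real listeners both through waste and through payments to entrants. By (1), their total expected utility falls short of its fraud-free value by
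$$L=\mathbb E[T]+\sum_{e:\,d_e=0}U_e .$$
We call $L$ the *loss*. In equilibrium each $U_e\ge0$, since an honest entrant obtains zero.

Under pro-rata with $V>1$,
$$\frac{n-1}{n}V-1\le T^{pr}\le L^{pr}\le V-1. \tag{7}$$
The first inequality follows by summing $q_i\ge Q-Q^2/V$ in (4). The last holds because $Q\le V$, so honesty secures artist $i$ a prize of at least $d_i$. Hence both $T^{pr}$ and $L^{pr}$ tend to $V-1$ as entrants are added.

**Theorem 3.** *Suppose that $V>1+d_{\max}$ and that at least half of the artists are entrants. Let*
$$L^*=\frac{V-1-d_{\max}}2 .$$

*(a) Every pure or mixed equilibrium of every competitive count rule has $L\ge L^*$.*

*(b) The tier rule with $\gamma=1$ is competitive and has a pure equilibrium with $L=T=L^*$.*

*(c) If $d_1>d_2$, then for every $\varepsilon>0$ some tier rule has exactly one pure equilibrium, and in it $L=T\le L^*+\varepsilon$.*

The number of entrants matters only for (a). In the equilibria of (b) and (c), the largest artist is the only cheater. That artist spends enough to make half of the bonus unattractive to a challenger, which explains the factor $1/2$. Under pro-rata, by contrast, the cheaters are the smallest artists.

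Lemma 3 shows that such concentration is necessary. If some entrant earns zero and the expected largest level is at most $\eta$, then $\mathbb E[T]\ge V-1-\eta$. A competitive rule can thus keep fraud well below $V-1$ only by having a very large artist or by leaving rents to entrants.

For large $V$, most of the reduction in fake streams needs no calibration.

**Definition 4.** Fix $\gamma\in(\frac34,1)$, and let $D$ be the difference between the two largest entries of $z$. The *lead rule* is given by (2), with $g_i=z_i/Z$ if $\gamma Z\ge1$. Otherwise $g$ has three parts:

- each artist receives $\gamma z_i$;
- the sole leader, if there is one, also receives $\min\{1-\gamma Z,\gamma D\}$;
- the remainder, $\max\{0,1-\gamma(Z+D)\}$, is divided equally among the artists with $z_i>0$.

**Proposition 3.** *The lead rule is competitive and does not use $m$, $\overline\lambda$ or $d$. It makes honesty strictly dominant if $V\le\gamma(1+d_1-d_2)$. If $V$ is larger and at least three artists have real listeners, then it has a pure equilibrium, and every pure equilibrium satisfies*
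$$T\le\frac{V/\gamma-1+d_{\max}}2 .$$

This bound concerns $T$ only. The cheater may be an entrant, in which case $L$ can be larger.

## 5 Fairness comparison

The rules of Section 3 favor large artists, but their departure from pro-rata is limited.

**Proposition 4.** *For all $(s,A)$, the bracket rule pays each artist between $\nu^{-2}$ and $\nu^2$ times the pro-rata royalty. For $0<V\le1+d_{\max}$, the tier rule with $H=d_1$ pays each artist, at $t=\mathbf 0$, at least $1/(1+d_{\max})$ times the pro-rata royalty.*

Under strong technology the comparison is less favorable. The equilibria in Theorem 3(b) and (c) award the whole bonus to the largest artist and leave entrants with zero. Under pro-rata, (4) implies $Q<V$, so every artist has positive utility. By the egalitarian criterion used in Yu (2026), pro-rata is then fairer. Theorem 3 identifies the limit of efficiency, and a platform may reasonably prefer not to reach it.

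## 6 Discussion on alternative methods

### 6.1 One rule for all profiles

The rule in Theorem 2 varies with the size distribution. This dependence cannot be removed in general.

**Proposition 5.** *Let $n=5$ and $V=7/5$. Both $d=\frac15(2,1,1,1,0)$ and $d'=\frac15(2,2,1,0,0)$ satisfy Theorem 2(c). No competitive count rule makes $t=\mathbf 0$ an equilibrium at both.*

### 6.2 Weighted rules

Yu (2026, Theorem 3) gives weight $\alpha\in(0,1]$ to pro-rata and the rest to user-centric. Honesty is then strictly dominant if and only if $\alpha V\le1/(1-d_{\min})$. Our results identify the best replacement for the pro-rata component.

**Corollary 1.** *Give weight $\alpha\in(0,1]$ to a count rule and the rest to user-centric. Some count rule then makes honesty dominant at every profile if and only if $\alpha V\le\frac n{n-1}$. At a given profile with an entrant, some competitive count rule does so if and only if $\alpha V\le1+d_{\max}$.*

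### 6.3 Eligibility thresholds

Spotify excludes tracks below a minimum number of streams from the royalty pool; see Bergantiños and Moreno-Ternero (2025b). Yu (2026) analyzes the incentives created by moderate thresholds. Such a rule need not be competitive, since the fees of an ineligible artist's fake accounts go to rivals.

However, fraud never raises a rival's *fraction* $R_j/(\beta A)$ of the pool. This holds for every threshold, if pro-rata is used when nobody is eligible. The weaker property is enough for a slightly weaker bound.

**Proposition 6.** *Let $V>0$ and let $e$ be an entrant. If fraud never raises a rival's fraction of the pool under a count rule, then every equilibrium satisfies*
$$V\le1+\mathbb E[T]+\Big(1+\frac1\xi\Big)\mathbb E\big[\max_iq_i\big]+nU_e .$$
*In particular, a fraud-free equilibrium requires $\lambda_0\le\overline\lambda(1+\xi)(1+d_{\max})$.*

With an entrant, pro-rata tolerates $\lambda_0\le\overline\lambda(1+\xi)$. No eligibility threshold can raise this limit by more than the factor $1+d_{\max}$.

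## 7 Concluding remarks

This paper determines how far click-fraud can be controlled with the data used by pro-rata. The best threshold that holds at all profiles is $n/(n-1)$. For competitive rules with an entrant, the best threshold at a given profile is $1+d_{\max}$. Beyond it, when at least half of the artists are entrants, the least loss is $(V-1-d_{\max})/2$. Among competitive count rules on an unconcentrated platform with many entrants, pro-rata is therefore nearly optimal at preventing fraud, but it loses about twice the minimum once the technology is strong.

## A Proofs

### A.1 Proof of Lemma 1

(a) Every strategy profile satisfies
$$s=m\overline\lambda q,\qquad\lambda_0A-S=m(\lambda_0-\overline\lambda)=m\overline\lambda\xi V. \tag{8}$$
Thus $q$ determines $(s,A)$ without reference to $d$, and permuting $q$ leaves $A$ unchanged. Define
$$P_i(q)=\frac{\lambda_0R_i(s,A)}{m\overline\lambda(\delta-\beta)}-\frac{q_i}\xi .$$
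Since $\delta/(\delta-\beta)=1+1/\xi$,
$$u_i=P_i+\frac{q_i}{\xi}-\Big(1+\frac1\xi\Big)t_i=P_i-t_i+\frac{d_i}{\xi}.$$
Budget balance and (8) give $\sum_iP_i=(\lambda_0A-S)/(m\overline\lambda\xi)=V$. The remaining properties follow directly from Definition 1.

(b) The royalties in (2) are nonnegative and anonymous, vanish at zero streams, and sum to $\beta A$. For $V>0$, (8) gives $z=q/V$, and substitution gives $P_i=Vg_i(q/V)$. Fraud by $i$ raises $z_i$ and leaves $\lambda_0A-S$ and the other entries of $z$ unchanged. This gives the criterion for competitiveness.

For $V\le0$, pro-rata applies at every strategy profile. Then $P_i=Vq_i/(1+T)$ is nonincreasing in $t_i$, so $u_i$ is strictly decreasing in $t_i$. ∎

### A.2 Proof of Lemma 2

If $\lambda_0A\le S$, then $\beta A/S<\rho_L$ and the rule is pro-rata. Otherwise $\beta A/S=\beta(1+\xi/Z)/\lambda_0$. The rule therefore has the form (2), with $g_i=z_i/Z$ for $Z\notin[1/\nu,\nu]$ and
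$$g_i(z)=\max\{z_i/\nu,\ \nu z_i-\phi\}\qquad\text{for }Z\in[1/\nu,\nu].$$
The sum of these maxima is continuous and nonincreasing in $\phi$. It equals $\nu Z\ge1$ at $\phi=0$ and $Z/\nu\le1$ for large $\phi$. So there is a smallest $\phi\ge0$ at which it equals $1$.

At $Z=1/\nu$ and $Z=\nu$, the formula gives $z_i/Z$. It is therefore enough to consider an increase $\Delta$ in $z_i$ that stays within one of the three closed ranges of $Z$.

Case 1: $Z\le1/\nu$ or $Z\ge\nu$. Rivals' shares weakly fall, and $\partial g_i/\partial z_i=(Z-z_i)/Z^2\le1/Z$. For $Z\ge\nu$, this is at most $1/\nu$.

Case 2: $1/\nu\le Z\le\nu$. The sum of the maxima increases with $z_i$, so $\phi$ rises by some $\eta\ge0$. Each rival loses between $0$ and $\eta$. The gain $\Gamma$ of artist $i$ equals the sum of these losses, so $0\le\Gamma\le(n-1)\eta$. The formula for $g_i$ also gives
$$\Gamma\le\max\{\Delta/\nu,\ \nu\Delta-\eta\}.$$
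Hence either $\Gamma\le\Delta/\nu$ or $\Gamma\le\nu\Delta-\Gamma/(n-1)$. The latter is equivalent to $\Gamma\le\frac{n-1}n\nu\Delta$.

This proves the bound and competitiveness. No share changes by more than the gain of artist $i$, so $g$ is locally Lipschitz and hence continuous. ∎

### A.3 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Use the bracket rule with $V\le\nu$. Lemma 1 covers $V\le0$. For $V>0$, every strategy profile has $Z\ge1/V\ge1/\nu$. By Lemma 2, fraud $t_i$ raises $P_i$ by at most $\max\{1/\nu,\frac{n-1}n\nu\}\,t_i$. The coefficient is at most $1$, and it is below $1$ when $\nu<\frac n{n-1}$. This proves the claims about the bracket rule. It also shows that (c) implies (a), and that strict dominance is attainable when $V<\frac n{n-1}$.

Clearly (a) implies (b). Now take any count rule and $d=(\frac1{n-1},\dots,\frac1{n-1},0)$. Artist $n$ obtains zero by being honest. If that artist alone deviates to $t_n=\frac1{n-1}$, all levels are equal, and anonymity gives
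$$u_n=\frac Vn-\frac1{n-1}.$$
Equilibrium requires this to be nonpositive, which is (c). Strict dominance requires it to be negative. ∎

*Proof of Proposition 1.* Hold $A$ fixed and raise $s_i$. No rival's royalty rises. This is immediate in the pro-rata ranges, it holds in the middle range because $F$ weakly rises, and the formulas agree at the boundaries.

Consequently, deleting fake streams on outsiders weakly benefits the coalition. Adding streams on a member does so too, since outsiders weakly lose and the pool is fixed. We may thus assume that the accounts generate $\lambda_0$ streams each, all on members. The outcome is then that of a strategy profile $t$ supported on the coalition.

If $V>0$, let the members adopt their strategies one at a time. At each step the mover does not gain, by Theorem 1, and the other members do not gain, by competitiveness. If $V\le0$, the coalition's prize is $V$ times its observed streamshare. That share weakly rises, so the prize does not. ∎

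### A.4 Proofs of Lemma 3 and Proposition 6

*Proof of Lemma 3.* In this subsection, $j$ ranges over the artists other than $e$. Let $q=(q_j)_{j\ne e}$ be their random equilibrium levels, and write $P(y;q)$ for the prizes when $e$ has level $y$. All expectations below are finite, because $P_i\ge-q_i/\xi$ for every artist and prizes sum to $V$.

Step 1 (Deviations). The entrant can choose any level. Hence, for every integrable $y\ge0$ independent of $q$,
$$\mathbb E[P_e(y;q)]\le\mathbb E[y]+U_e. \tag{9}$$

Step 2 (Competitiveness). Let $q'$ be an independent copy of $q$, and put $y^*=\max_jq'_j$. Each $P_j$ is nonincreasing in the entrant's level, so
$$\sum_jP_j(q'_j;q)\ge\sum_jP_j(y^*;q)=V-P_e(y^*;q). \tag{10}$$

Step 3 (Imitation). Fix $j$, and obtain $\widehat q$ from $q$ by replacing $q_j$ with $q'_j$. Anonymity gives $P_j(q'_j;q)=P_e(q_j;\widehat q)$. Since artists randomize independently, $(q_j,\widehat q)$ has the same distribution as $(q'_j,q)$. Therefore
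$$\mathbb E[P_j(q'_j;q)]=\mathbb E[P_e(q'_j;q)].$$

Take expectations in (10), and apply (9) to each of the $n-1$ variables $q'_j$ and to $y^*$. This gives
$$V\le\sum_j\mathbb E[q_j]+\mathbb E\big[\max_jq_j\big]+nU_e .$$
Since $\sum_jq_j\le1+T$, inequality (5) follows. ∎

*Proof of Proposition 6.* Only Step 2 changes. For fixed $q$, the normalized royalties are $r_j(y)=P_j(y;q)+q_j/\xi$ and $r_e(y)=P_e(y;q)+y/\xi$. They are nonnegative and sum to $\Pi+y/\xi$, where $\Pi=V+\sum_jq_j/\xi>0$.

Let $f_i(y)$ be artist $i$'s fraction of this total, so that $r_i(y)\ge\Pi f_i(y)$. Each $f_j$ is nonincreasing, and hence
$$\sum_jr_j(q'_j)\ge\Pi\sum_jf_j(y^*)=\Pi\big(1-f_e(y^*)\big)\ge\Pi-r_e(y^*).$$
Equivalently,
$$\sum_jP_j(q'_j;q)\ge V-P_e(y^*;q)-y^*/\xi .$$
Steps 1 and 3 now give the stated inequality. At $t=\mathbf 0$ it reads $V\le1+(1+1/\xi)d_{\max}$. Substituting into $\lambda_0=\overline\lambda(1+\xi V)$ completes the proof. ∎

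### A.5 Proof of Theorem 2

We first record the properties of the tier rule.

**Lemma 4.** *The tier rule is a competitive count rule. At the profile $d$ to which it is calibrated:*

*(a) artist 1's prize from the layers does not depend on $q_1$;*

*(b) if $i\ge2$ and some other artist has level at least $H$, then fraud $t_i$ raises $P_i$ by at most $\gamma t_i$ relative to honesty.*

*Proof.* The prizes are nonnegative and anonymous, vanish at level zero, and sum to $V$. Raise $q_i$, and consider a rival $j$ and one layer or the bonus. If $j$ qualifies, the number of artists who share the amount weakly rises. If $j$ does not qualify, then $j$ receives part of it only while nobody qualifies, and that part weakly falls. Lemma 1(b) now shows that the rule is a competitive count rule.

In the game $q_1\ge d_2$, so artist 1 qualifies for every layer. This proves (a), and shows that no layer goes unclaimed.

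For (b), layers $h<d_i$ pay artist $i$ the same amount with or without fraud. A layer with $d_i\le h<\min\{q_i,d_2\}$ is shared by $i$ and at least $k(h)$ others, so it pays $i$ at most $\gamma\,dh$. If $q_i<H$, artist $i$ receives no bonus, and the gain is at most $\gamma(q_i-d_i)$. If $q_i\ge H$, artist $i$ receives at most half of the bonus, and the gain is at most
$$\gamma(d_2-d_i)+\gamma(H-d_2)\le\gamma t_i .$$
This proves the lemma. ∎

Assume (c) of the theorem. If $V\le0$, use pro-rata. Otherwise use the tier rule with $H=d_1$ and $\gamma=V/(1+d_1)\le1$. Artist 1 qualifies for every layer and for the bonus when honest, so fraud adds nothing to $P_1$. Since $q_1\ge H$ always holds, Lemma 4(b) applies to every other artist. Honesty is therefore dominant, and strictly so if $\gamma<1$. This proves (a) and the last claim of the theorem.

Clearly (a) implies (b). Assume (b). If $V\le0$, then (c) is trivial. Otherwise Lemma 3 with $T=0$ and $U_e=0$ gives (c). ∎

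### A.6 Proof of Proposition 2

Up to a positive affine transformation, artist $i$ maximizes $g_i(z)-z_i$ over $z_i\ge d_i/V$. This payoff is continuous. It is concave in $z_i$ while $Z\le1/\nu$, and strictly decreasing afterwards by Lemma 2. It is therefore quasi-concave, and strategies may be restricted to $[d_i/V,1/\nu]$.

By the Debreu–Fan–Glicksberg theorem, a game has a pure equilibrium if its strategy sets are nonempty compact intervals and its payoffs are continuous and quasi-concave in own strategy (Fudenberg and Tirole, 1991, Theorem 1.2). This gives existence.

Take any pure equilibrium. If $Z>1/\nu$, then $Z>1/V$, so some artist cheats and gains from a small reduction. Hence $Z\le1/\nu$, that is, $T\le V/\nu-1$.

Downward deviations are then paid pro-rata, so each cheater satisfies $(Z-z_i)/Z^2\ge1$. With $Q=1+T$, every artist thus satisfies $q_i/Q\le\max\{d_i/Q,1-Q/V\}$. Summing gives $\Psi(Q)\ge1$, where
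$$\Psi(Q)=\sum_i\max\{d_i/Q,\ 1-Q/V\}.$$
The function $\Psi$ is strictly decreasing, and (4) gives $\Psi(1+T^{pr})=1$. Therefore $T\le T^{pr}$. ∎

### A.7 Proof of Theorem 3

Step 1 (Lower bound). Let $e$ be an entrant with the least expected utility. Since $U_e\ge0$ and there are at least $n/2$ entrants, $nU_e$ is at most twice the entrants' total expected utility. Also, $\max_iq_i\le d_{\max}+T$. Lemma 3 gives $V\le1+d_{\max}+2L$, which is (a).

Step 2 (Existence). For $\gamma\in(0,1]$, condition (6) gives $H=d_1+\tau$, where
$$\tau=\frac{V/\gamma-1-d_1}2>0 .$$
Suppose that $B/2\ge\tau$. We claim that $t=(\tau,0,\dots,0)$ is an equilibrium.

By Lemma 4(b), honesty is a best response for every $i\ge2$. Artist 1 gains nothing by going above $H$. If artist 1 goes below $H$, the bonus is unclaimed and is divided among at least two artists, since $d_2>0$. By Lemma 4(a), artist 1 then loses at least $B/2$ and saves at most $\tau$. This proves the claim. Entrants receive zero, so $L=T=\tau$.

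At $\gamma=1$ we have $\tau=L^*$ and $B/2-\tau=d_1-d_2\ge0$. This proves (b).

Step 3 (Uniqueness). Let $d_1>d_2$. By continuity, we can choose $\gamma<1$ with $B/2>\tau$ and $\tau\le L^*+\varepsilon$. Take any pure equilibrium. By Lemma 4(b), an artist $i\ge2$ is honest, and hence below $H$, whenever another artist reaches $H$.

Suppose that $q_1<H$. Then at most one other artist reaches $H$. If one does, moving to $H$ raises artist 1's part of the bonus from $0$ to $B/2$. If none does, the move raises it from at most $B/2$ to $B$. The move costs at most $\tau<B/2$, so it is profitable in both cases, a contradiction.

Thus $q_1\ge H$, all other artists are honest, and artist 1's optimality forces $q_1=H$. This is the equilibrium of Step 2, which proves (c). ∎

### A.8 Proof of Proposition 3

Let $z_{(1)}\ge\dots\ge z_{(n)}$ be the ordered entries of $z$, and put
$$W=Z+D=2z_{(1)}+\sum_{k\ge3}z_{(k)} .$$
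This function is continuous and nondecreasing in every entry. The two formulas in Definition 4 agree at $\gamma Z=1$.

Step 1 (Competitiveness). While $\gamma Z\le1$, raising $z_i$ weakly lowers $1-\gamma Z$, any rival's lead, and the remainder. It weakly raises the number of artists who share the remainder. So no rival's share rises. The same holds in the pro-rata range.

Step 2 (Incentives when $\gamma W\ge1$). This condition persists as $z_i$ rises. While $\gamma Z<1$, we have $D>0$, so the leader does not change. The leader's share is $\gamma z_{(1)}+1-\gamma Z$, and every other share is $\gamma z_j$. Thus $g_i$ has slope $0$ or $\gamma$ in $z_i$. Once $\gamma Z\ge1$, its slope is at most $1/Z\le\gamma$.

Utility is therefore strictly decreasing in own fraud on $\{\gamma W\ge1\}$. At $t=\mathbf 0$ we have $W=(1+d_1-d_2)/V$. This proves the dominance claim for $V>0$, and Lemma 1 covers $V\le0$.

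From now on, assume that $V>\gamma(1+d_1-d_2)$ and that at least three artists have real listeners.

Step 3 (Incentives when $\gamma W<1$). Let $r\ge3$ be the number of artists with positive streams. Suppose that an artist with the largest entry raises it by $\Delta$, keeping $\gamma W\le1$. That artist's share rises by
$$2\gamma\Delta-\frac{2\gamma\Delta}r\ge\frac43\gamma\Delta>\Delta ,$$
so the increase is profitable.

Step 4 (Equilibria). Let artist 1 alone cheat until $\gamma W=1$. By Steps 2 and 3, this is an equilibrium.

Now take any pure equilibrium. Step 3 gives $\gamma W\ge1$, so somebody cheats. If $\gamma W>1$, a cheater gains from a small reduction, by Step 2. Hence $\gamma W=1$.

A cheater who is not the sole leader then has share $\gamma z_i$. After a small reduction $\Delta$, that share is at least $\gamma(z_i-\Delta)$, so the reduction is profitable. The only cheater is therefore the sole leader, whose lead in levels is at least $T-d_{\max}$. Consequently,
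$$V/\gamma=VW\ge1+T+(T-d_{\max}),$$
which is the stated bound. ∎

### A.9 Proofs of Propositions 4 and 5 and Corollary 1

*Proof of Proposition 4.* In the middle range, both the bracket royalty and the pro-rata royalty lie in $[\rho_Ls_i,\rho_Hs_i]$, and $\rho_H/\rho_L\le\nu^2$. Elsewhere they coincide.

For the tier rule with $H=d_1$, we have $\gamma=V/(1+d_{\max})$. At $t=\mathbf 0$, each layer pays at least $\gamma\,dh$ to every artist who qualifies, and artist 1 also receives $2\gamma(d_1-d_2)$. Hence $P_i\ge\gamma d_i$ for all $i$. The normalized royalty $P_i+d_i/\xi$ is then at least $1/(1+d_{\max})$ times its pro-rata value $(V+1/\xi)d_i$. ∎

*Proof of Proposition 5.* Suppose that such a rule exists. Multiply levels and prizes by $5$, so that prizes sum to $7$.

From $d$, the entrant can reach $(2,1,1,1,1)$ at cost $1$. By anonymity, each of the last four artists receives at most $1$ there, so artist 1 receives at least $3$. By competitiveness, artist 1 also receives at least $3$ at $(2,1,1,1,0)$. Artists 2, 3 and 4 therefore receive at most $4/3$ each at that profile.

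From $d$, artist 2 can reach $(2,2,1,1,0)$ at cost $1$. So artists 1 and 2 receive at most $7/3$ each there. From $d'$, artist 4 can reach the same profile at cost $1$, so artists 3 and 4 receive at most $1$ each there. Artist 5 receives nothing. The prizes then sum to at most $20/3<7$, a contradiction. ∎

*Proof of Corollary 1.* User-centric pays artist $i$ a constant plus $\beta x_i$. Up to a constant, the net gain under the weighted rule is therefore
$$\alpha(R_i-\delta'x_i),\qquad\delta'=\beta+\frac{\delta-\beta}{\alpha}.$$
This is the game of the count rule $R$ with account cost $\delta'\ge\delta$. The change replaces $\xi$ by $\xi/\alpha$ and $V$ by $\alpha V$. Theorems 1 and 2 give the result. ∎
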